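\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Positively Invariant Sets in Systems with Inputs:\\
\Large{Decidability and Degrees of Unsolvability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive invariance of a semi-algebraic set under a polynomial differential equation is decidable, whether or not the set is closed. We study what remains of this fact for systems $x'=f(x)+u$ whose input $u$ ranges over a compact convex semi-algebraic set $U$.
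When the input is a \emph{disturbance}, invariance is still decidable if $U$ is a full-dimensional ellipsoid. It is undecidable in every dimension $n\geq 32$ as soon as $U$ has an exposed edge: one scalar disturbance is enough, and the candidate set can be fixed and described by two linear forms. For every full-dimensional polytope $U$ of sufficiently large dimension the problem is $\Pi^0_2$-complete.
When the input is a \emph{control} and $f$ is affine, the topology of the set determines the exact difficulty. Controlled invariance, classically decidable for closed sets, is $\Pi^0_2$-complete for open, $\Pi^1_1$-complete for locally closed, and $\Pi^1_2$-complete for arbitrary semi-algebraic sets. These three bounds are attained by one fixed system, in which the inward set of a semi-algebraic set need not even be Borel.
In none of the undecidable cases does invariance admit a sound and complete effective proof calculus.
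\end{abstract}

\section{Introduction}

To prove that a continuous system never reaches an unsafe state, it suffices to exhibit a set of safe states which contains the initial ones and which no trajectory can leave. The method is useful because such a set, however hard to find, can be \emph{checked}. \citet{LZZ} proved that positive invariance of a semi-algebraic set under a system of polynomial ordinary differential equations (ODEs) is decidable. \citet{GS} derived this result from characterizations of positive invariance by inward sets and by exit sets. Unlike the classical tangency condition of \citet{Nagumo}, these characterizations need no topological assumption, so strict and non-strict inequalities may be combined at will.

Most models used in practice also have inputs. An input may be a disturbance, which accounts for imperfect knowledge of the dynamics, and then the set should be preserved by \emph{every} input signal. Robustness under perturbations is the question with which \citet{GS} conclude. An input may instead be a control, and then \emph{some} input signal should keep the state in the set. For closed sets and compact convex input sets, both notions have tangency characterizations. It is natural to hope that, as for ODEs, the restriction to closed sets can be lifted at the price of some more algebra. This article shows that it cannot, and measures exactly how hard the resulting problems are.

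\paragraph{Contributions}
Section~\ref{sec:dist} concerns disturbances in polynomial systems. For full-dimensional ellipsoidal input sets we reduce invariance to an instance of the ODE problem (Theorem~\ref{thm:ball}). For every input set with an exposed edge, in dimension at least $32$, we prove it undecidable (Theorem~\ref{thm:edge}). Decidability therefore depends on whether the disturbance is bounded in the Euclidean norm or in the maximum norm.

Section~\ref{sec:sim} shows how an infinite computation can be stored in an arbitrarily short trajectory of a system of double integrators. Section~\ref{sec:pi2} uses this to prove that invariance under disturbances is $\Pi^0_2$-complete (Theorem~\ref{thm:pi2}). It also shows that the robustness margin of a semi-algebraic set is computable when the disturbance acts in all directions, and not in general otherwise.

Section~\ref{sec:control} concerns controls in affine systems. We realize every effectively analytic subset of $[0,1]$ as a section of the inward set of a semi-algebraic set (Theorem~\ref{thm:inward}), and classify controlled invariance (Theorem~\ref{thm:control}). For compact convex input sets the outcome is as follows; the decidable entries were known.

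\begin{center}
\begin{tabular}{lccc}
\hline
Semi-algebraic set & No input & Disturbance & Control (affine $f$)\\
\hline
closed & decidable & decidable & decidable\\
open & decidable & decidable & $\Pi^0_2$-complete\\
locally closed & decidable & $\Pi^0_2$-complete & $\Pi^1_1$-complete\\
arbitrary & decidable & $\Pi^0_2$-complete & $\Pi^1_2$-complete\\
\hline
\end{tabular}
\end{center}
If the controls are unconstrained, even the closed case is $\Pi^1_1$-complete (Corollary~\ref{cor:closed}).

\section{Preliminaries}\label{sec:prelim}

We consider systems of the form
\[
x'=f(x)+u(t),\qquad u(t)\in U,
\]
where $f$ is a polynomial vector field on $\bbr^n$ and $U\subseteq\bbr^n$ is non-empty, compact, convex and semi-algebraic. All polynomials, including those describing semi-algebraic sets, have real algebraic coefficients. A \emph{trajectory} is a locally absolutely continuous curve satisfying the equation almost everywhere for some measurable $u$. We write $S^\circ$, $\overline S$ and $S^c$ for interior, closure and complement, $|\cdot|$ for the maximum norm of a real vector, and $t_+$ for $\max(t,0)$. A set is \emph{locally closed} if it is the intersection of an open set and a closed set.

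\begin{definition}[Invariance with inputs]
A set $S\subseteq\bbr^n$ is \emph{robustly invariant} if every trajectory starting in $S$ remains in $S$ for as long as it is defined. It is \emph{controlled invariant} if from every point of $S$ there starts a trajectory $[0,\infty)\to S$.
\end{definition}

For $U=\{0\}$, robust invariance is ordinary positive invariance, which is decidable for all semi-algebraic $S$ \citep{LZZ,GS}.

Suppose that $S$ is closed, and let $T_S(x)$ be its contingent cone at $x$. Then $S$ is robustly invariant if and only if $f(x)+U\subseteq T_S(x)$ for all $x\in S$; this is Nagumo's theorem together with the density of piecewise constant inputs. For affine $f$, the viability theorem says that $S$ is controlled invariant if and only if $f(x)+U$ meets $T_S(x)$ for all $x\in S$ \citep{Haddad,Aubin}. For semi-algebraic $S$ both conditions are sentences of real arithmetic, so they are decidable by Tarski's theorem. An open set is robustly invariant exactly when its complement is robustly invariant for $(-f,-U)$. This accounts for the decidable entries of the table.

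Hardness and completeness refer to many-one reductions. We use the following standard problems.
\begin{itemize}
\item Whether an integer polynomial in nine variables has no zero in $\bbn^9$ is $\Pi^0_1$-complete (Matiyasevich's nine unknowns theorem, see \citealp{Jones}).
\item The set $\Tot$ of those $\nu\in\bbn$ for which the $\nu$-th Turing machine halts on every input is $\Pi^0_2$-complete.
\item Remove from $[0,1]\times\bbn^\bbn$ the union of the $\nu$-th recursively enumerable family of basic open boxes, and let $A_\nu\subseteq[0,1]$ be the projection of what is left. The $A_\nu$ are the $\Sigma^1_1$ (effectively analytic) subsets of $[0,1]$, and some of them are not Borel. By the normal forms for the analytical hierarchy, $\{\nu\mid A_\nu=\emptyset\}$ is $\Pi^1_1$-complete and $\{\nu\mid A_\nu=[0,1]\}$ is $\Pi^1_2$-complete \citep[see][Ch.~3]{Moschovakis}.
\end{itemize}

\begin{remark}
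A sound and complete calculus with mechanically checkable proofs would make the true instances of invariance recursively enumerable. Each hardness result below therefore excludes such a calculus, whereas one exists for ODEs \citep{PlatzerTan}.
\end{remark}

\section{Positive Invariance Under Disturbances}\label{sec:dist}

\subsection{A Decision Procedure for Ellipsoids}

If $U$ is a full-dimensional ellipsoid, we may add its centre to $f$ and change coordinates linearly so that $U$ is the Euclidean unit ball. The only disturbances that matter then solve a polynomial ODE of their own.

\begin{theorem}\label{thm:ball}
Let $U$ be the Euclidean unit ball. A set $S\subseteq\bbr^n$ is robustly invariant if and only if $S\times\mathbb S^{n-1}$ is positively invariant under
\begin{equation}\label{eq:ext}
x'=f(x)+p,\qquad p'=-Df(x)^{\!\top}p+\langle Df(x)^{\!\top}p,\,p\rangle\,p .
\end{equation}
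Hence robust invariance of semi-algebraic sets is decidable when $U$ is a full-dimensional ellipsoid.
\end{theorem}
\begin{proof}
System~\eqref{eq:ext} preserves $\bbr^n\times\mathbb S^{n-1}$, and its solutions there project to trajectories. This proves necessity.

For sufficiency, let $x:[0,T]\to\bbr^n$ be a trajectory with $x(0)\in S$. Subdivide $[0,T]$ by times $t_j$ so finely that all trajectories from $x(t_j)$ of duration at most $t_{j+1}-t_j$ stay in a fixed compact set. If $x(t_j)\neq x(t_{j+1})$, Filippov's theorem provides a fastest trajectory from the first point to the second. By Pontryagin's maximum principle, there is a nowhere vanishing solution of $q'=-Df^{\top}q$ along it such that the input maximizes $\langle q,u\rangle$ over $U$ almost everywhere \citep[Ch.~10 and~12]{AS}. The input is thus the unit vector $p$ in the direction of $q$, and differentiating $p$ gives~\eqref{eq:ext}. So $x(t_j)\in S$ implies $x(t_{j+1})\in S$, and $x(T)\in S$.
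\end{proof}

\subsection{Undecidability for a Single Disturbance}

An \emph{exposed face} of $U$ is the set of minimizers on $U$ of a non-zero linear form. An \emph{exposed edge} is an exposed face of dimension one. When $n\geq2$, every polytope other than a point has an exposed edge, and in particular a segment does.

Let $z$ and $\tau$ be two of the coordinates. Our lower bounds for disturbances all concern the set
\[
S_0=\{z>0\}\cup\{z=0,\ \tau<0\}.
\]
It is convex, and it is locally closed because it equals $\{z\geq0\}\setminus\{z=0,\ \tau\geq0\}$.

\begin{lemma}\label{lem:face}
Suppose that $U\subseteq\{z\geq0\}$ and that $F=U\cap\{z=0\}$ is non-empty and contained in $\{\tau=0\}$. Suppose that the $\tau$-component of $f$ is $1$ and its $z$-component is a polynomial $P\geq0$ not involving $z$. Then $S_0$ fails to be robustly invariant if and only if $P$ vanishes identically along some trajectory with inputs in $F$ on which $\tau$ increases from a negative value to $0$.
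\end{lemma}
\begin{proof}
The coordinate $z$ never decreases. A trajectory from $S_0$ to $S_0^c$ must therefore have $z=0$ throughout, start with $\tau<0$ and end with $\tau\geq0$. Along it $P=0$ and $u\in F$ almost everywhere. For the converse, start the given trajectory at $z=0$.
\end{proof}

Let $F$ be an exposed face of $U$ of dimension $k\leq n-2$. A translation of $U$ can be absorbed into $f$, so we may assume that $0$ is a chosen point in the relative interior of $F$. We may then choose linear coordinates in which $z$ is the exposing form and $F$ spans $k$ prescribed coordinate axes other than those of $z$ and $\tau$. This \emph{normalization} depends only on $U$ and $F$, and secures the hypotheses on $U$ in Lemma~\ref{lem:face}.

\begin{theorem}\label{thm:edge}
Let $n\geq32$ and let $U\subseteq\bbr^n$ have an exposed edge. There is a set $S$, described by two linear forms and depending only on $U$, such that it is $\Pi^0_1$-hard to decide, given $f$, whether $S$ is robustly invariant.
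\end{theorem}
\begin{proof}
Let $D$ be an integer polynomial in nine variables. We use the $32$ coordinates $z$, $\tau$, $\kappa_1,\dots,\kappa_9$, $v_0,\dots,v_{20}$; the remaining components of $f$ are $0$. Normalize so that the edge is the segment $[-1,1]$ of the $v_{20}$-axis, and take $S=S_0$. For inputs in the edge, our system is
\[
z'=P,\qquad \tau'=1,\qquad \kappa_j'=0,\qquad v_0'=v_1,\ \dots,\ v_{19}'=v_{20},\qquad v_{20}'=u\in[-1,1].
\]

To define $P$, put $r=-\tau$ and
\[
\omega_0=1,\qquad \omega_j=\omega_{j-1}+1+\kappa_j^2\quad(1\leq j\leq9),\qquad \Omega=\omega_1^2+\dots+\omega_9^2 .
\]
Let $\mu$ and $\mu'$ range over the $21$ distinct exponents $21$ and $21\pm i\omega_j$, $0\leq j\leq9$. With $\Theta=\tau\frac{d}{d\tau}$, set
\[
m_\mu=\prod_{\mu'\neq\mu}(\Theta-\mu')\,v_0,\qquad d_\mu=\prod_{\mu'\neq\mu}(\mu-\mu'),\qquad \phi_\mu=-\mu(\mu-1)\cdots(\mu-20).
\]
Neither $d_\mu$ nor $\phi_\mu$ vanishes. The operator defining $m_\mu$ has order $20$, so $m_\mu$ is a complex polynomial in $\tau,\kappa,v_0,\dots,v_{20}$; moreover $m_{21}$ and $d_{21}$ are real. Let $P$ be the sum of the squared differences between the two sides of the real polynomial equations
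\begin{align}
D(\kappa_1^2,\dots,\kappa_9^2)&=0,\label{eq:D}\\
\Omega\,\phi_{21}m_{21}&=9\,d_{21}\,r^{21},\label{eq:euler}\\
4\,|\phi_\mu m_\mu|^2&=|d_\mu|^2r^{42}&&(\mu=21+i),\label{eq:amp0}\\
4\,\Omega^2|\phi_\mu m_\mu|^2&=|d_\mu|^2r^{42}&&(\mu=21+i\omega_j,\ 1\leq j\leq9).\label{eq:amp}
\end{align}

Suppose that $P$ vanishes along a trajectory for $\tau\in[-T,0]$, where $T>0$. Equation~\eqref{eq:euler} is an inhomogeneous Euler equation of order $20$ for $v_0$. Hence $v_0=\sum_\mu c_\mu r^\mu$ for $r>0$, with $c_{\bar\mu}=\overline{c_\mu}$. It follows that
\[
m_\mu=d_\mu c_\mu r^\mu,\qquad u=\sum_\mu\phi_\mu c_\mu r^{\mu-21}.
\]
Equations \eqref{eq:euler}--\eqref{eq:amp} prescribe the constant term of $u$ and the amplitudes of its other terms. With $s=-\log r$, they say precisely that
\begin{equation}\label{eq:u}
u=\cos(s+\psi_0)+\frac1\Omega\sum_{j=1}^9\bigl(1-\cos(\omega_js+\psi_j)\bigr)
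\end{equation}
for some phases $\psi_j$. This continuous function is at most $1$ for all large $s$. So at every large $s$ with $s+\psi_0\in2\pi\bbz$ we have $\omega_js+\psi_j\in2\pi\bbz$ for all $j$. Comparing two consecutive such values of $s$ shows that all $\omega_j$ are integers. Thus $\kappa_j^2\in\bbn$, and by~\eqref{eq:D} the polynomial $D$ has a zero in $\bbn^9$.

Conversely, given such a zero, choose the $\kappa_j$ accordingly, and choose the $c_\mu$ so that~\eqref{eq:u} holds with all $\psi_j=0$. For an integer $\omega$ we have $0\leq1-\cos\omega s\leq\omega^2(1-\cos s)$, so $-1\leq u\leq1$. The function $v_0=\sum c_\mu r^\mu$ and its first $20$ derivatives tend to $0$ with $r$. We obtain a trajectory for $\tau\in[-1,0]$ along which $P=0$.

By Lemma~\ref{lem:face}, $S_0$ is robustly invariant if and only if $D$ has no zero in $\bbn^9$.
\end{proof}

\begin{remark}
When $U$ is a segment, the systems just built can leave $S_0$ only under an input of the form~\eqref{eq:u}, which oscillates infinitely often before the exit. Every piecewise constant input preserves $S_0$. This cannot happen if $f$ is affine and $U$ is a box, since every reachable state is then reachable with finitely many switches between vertices of $U$ \citep{Halkin}. In that case robust invariance reduces to one ODE problem per vertex.
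\end{remark}

\section{Encoding Computations in Short Trajectories}\label{sec:sim}

Invariance quantifies over all states of a set, including those which do not encode a properly initialized computation. We therefore need programs, and a simulation of them, whose behaviour is understood from \emph{every} state.

\subsection{Two Counter Programs}

Call an infinite binary sequence \emph{proper} if it is not eventually constant.

\begin{lemma}\label{lem:suslin}
There is a primitive recursive assignment of a closed rational interval $I_\nu(\sigma)\subseteq[0,1]$, possibly empty, to each $\nu$ and each binary word $\sigma$, such that $I_\nu(\sigma)$ decreases when $\sigma$ is extended and
\[
A_\nu=\bigcup_{\beta\text{ proper}}\ \bigcap_{k}I_\nu(\beta_0\dots\beta_k).
\]
\end{lemma}
\begin{proof}
The lengths of the maximal constant blocks of a proper sequence form an arbitrary sequence of positive integers. Decode each length as a pair consisting of a binary digit and a natural number. A word $\sigma$ with $k$ completed blocks then specifies a closed dyadic interval $J$ of length $2^{-k}$ and a cylinder $N\subseteq\bbn^\bbn$ of depth $k$. Put $I_\nu(\sigma)=\emptyset$ if $J\times N$ lies in a box of the $\nu$-th family enumerated within $k$ steps, and $I_\nu(\sigma)=J$ otherwise. Along a proper sequence the sets $J\times N$ shrink to a point $(\lambda,\alpha)$, and every point arises in this way. The intersection of the intervals is empty if this point lies in a box of the family, and is $\{\lambda\}$ otherwise.
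\end{proof}

Our programs have counters with values in $\bbn$. A line may add a constant to a counter, branch on whether a counter is positive (decrementing it if so), or halt. A program may also read a one-way binary tape: one line branches on the first symbol $j$ and passes to a line $\mathrm{sh}_j$, which deletes that symbol. Each of the following two programs repeats one \emph{round} until it halts.
\begin{itemize}
\item[$\cP_\nu$:] Increment the counter $\mathsf k$. Halt if the $\nu$-th Turing machine stops within $\mathsf k$ steps on the input held in the counter $\mathsf i$.
\item[$\cQ_\nu$:] Read a symbol and append it to a word $\sigma$, coded bijectively in a counter. Halt if $I_\nu(\sigma)$ is empty. Clear three counters $\mathsf l,\mathsf r,\mathsf q$, set them so that $I_\nu(\sigma)=[\mathsf l/\mathsf q,\mathsf r/\mathsf q]$, and pass through a line called $\mathrm{out}$.
\end{itemize}
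Primitive recursive functions can be computed using only loops of the form ``while $c>0$, decrement $c$ and run a block which does not modify $c$'' \citep{MR}. We implement the rounds in this way, clearing all scratch counters first. By induction on the nesting of loops, a round terminates when entered at any line with any counter values, and all later rounds act as described. Consequently:
\begin{itemize}
\item[(P)] $\cP_\nu$ has an infinite computation from some configuration if and only if $\nu\notin\Tot$.
\item[(Q)] In an infinite computation of $\cQ_\nu$ on a proper tape, the words $\sigma$ after the first round are consecutive prefixes of a proper sequence. By Lemma~\ref{lem:suslin} and compactness, such a computation exists if and only if $A_\nu\neq\emptyset$.
\end{itemize}
The index $\nu$ enters each program through a single line, which adds $\nu$ to a scratch counter. The numbers of lines and counters do not depend on $\nu$.

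\subsection{A Semi-algebraic Vector Field}

Fix either program. Represent a configuration by a vector $c\in\bbn^d$ with one coordinate per counter and one per line, the latter being $1$ for the current line and $0$ otherwise. By padding, $d$ is the same for both programs. A non-halting line $\ell$ adds to $c$ a vector $D_\ell^j\in\bbz^d$, where $j\in\{0,1\}$ is the outcome of its test ($j=0$ if there is none). We have $|D_\ell^j|\leq M:=\nu+1$.

The simulation uses the two-phase scheme of \citet{Branicky}. Its state is $y=(\xi,a,b,w)\in\bbr^2\times\bbr^d\times\bbr^d\times\bbr=\bbr^m$. Here $\xi$ is a clock with polar coordinates $(R,\theta)$, the vector $a$ holds the configuration, $b$ is a copy of it, and $w$ holds the tape. Time is denoted by $s$ and derivatives in $s$ by dots.

Let $\chi$ equal $0$ on $(-\infty,\frac14]$, equal $1$ on $[\frac34,\infty)$, and be affine in between. Let $t_\ell$ be the quantity tested by line $\ell$: the relevant coordinate of $b$, or $w$, or $0$. On the set
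\[
B=\{\tfrac12\leq R\leq2,\ \ |a-b|\leq M+1,\ \ 0\leq w\leq1\}
\]
define a vector field by $\dot R=0$, $\dot\theta=1$ and
\begin{align*}
\dot a&=\tfrac12(\sin\theta)_+\sum_{\ell\text{ non-halting}}\chi(b_\ell)\bigl((1-\chi(t_\ell))D_\ell^0+\chi(t_\ell)D_\ell^1\bigr),\\
\dot b&=16(M+1)(-\sin\theta)_+\,(a-b),\\
\dot w&=(\sin\theta)_+\sum_{j=0,1}\chi(b_{\mathrm{sh}_j})(w-j).
\end{align*}
For $\cP_\nu$ the last sum is empty. Multiplying these formulas by piecewise linear cut-off functions of $R$, $|a-b|$ and $w$ extends them to a bounded, globally Lipschitz, semi-algebraic vector field $g$ on $\bbr^m$. We call solutions of $\dot y=g(y)$ \emph{orbits}. A \emph{turn} is an interval of time during which $\theta$ runs from one multiple of $2\pi$ to the next.

Let $G$ be the set of pairs $(b,w)$ such that all coordinates of $b$ are at least $-\frac14$ and, for some non-halting line $\ell$, the line coordinates of $b$ are within $\frac14$ of the unit vector of $\ell$ and $t_\ell\notin(\frac14,\frac34)$. The set of \emph{legal} states
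\[
L=\{y\in B\mid \sin\theta>0\ \to\ (b,w)\in G\}
\]
is closed and semi-algebraic. Put $\delta=1/(100(M+1))$.

\begin{lemma}\label{lem:sim}
\begin{enumerate}
\item[(a)] Let an orbit remain in $L$ for all large $s$. The rounded values $\lfloor a+\frac12\rfloor$ at the starts of all sufficiently late turns form an infinite computation, and $a-\lfloor a+\frac12\rfloor$ is the same at all these times. If the program is $\cQ_\nu$ and the orbit remains in $L^\circ$, the tape of this computation is proper.
\item[(b)] Let $c_0,c_1,\dots$ be an infinite computation of $\cQ_\nu$ on a proper tape, starting at the beginning of a round. There is an orbit $[0,\infty)\to L^\circ$ with $\theta(s)=s$ and $a(2\pi k)=c_k$ for all $k$.
\item[(c)] If $\cP_\nu$ has an infinite computation, there is a state $y_0$ such that every $C^1$ curve with $y(0)=y_0$ and $|\dot y-g(y)|\leq\delta e^{-s}$ remains in $L$ for all $s\geq0$ at which it is defined.
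\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the second half of a turn, $a$ and $w$ are constant and $a-b$ is multiplied by $e^{-32(M+1)}$. Thus $|a-b|\leq\frac1{16}$ at the start of every late turn. In the first half of such a turn, $b$ is constant and $(b,w)\in G$, with some line $\ell$. It follows that $c=\lfloor a+\frac12\rfloor$, taken at the start of the turn, is a configuration at the non-halting line $\ell$. The number $j=\chi(t_\ell)$ is constant on the first half and is $0$ or $1$. If $\ell$ tests a counter, $j=1$ exactly when that counter is positive in $c$. If $\ell$ tests the tape, we take $j$ to be the symbol read. Since $\int_0^\pi\sin\theta\,d\theta=2$, the turn adds exactly $D^j_\ell$ to $a$. This proves the first assertion.

The variable $w$ changes only at the lines $\mathrm{sh}_j$, where $w-j$ is multiplied by $e^2$. If the symbols read are eventually all equal to $j$, boundedness forces $w=j$. This is impossible in $L^\circ$, where $0<w<1$.

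(b) and (c). Let $c_0,c_1,\dots$ be the computation, and start with $R=1$, $\theta=0$ and $a=b=c_0$. In case (c) take $w=\frac12$. In case (b), with tape $\beta$, take $w=w_0$, where
\[
w_k=(1-e^{-2})\sum_{i\geq0}\beta_{k+i}e^{-2i}.
\]
These numbers satisfy $0<w_k<1$, $|w_k-\beta_k|\leq e^{-2}<\frac14$ and $w_{k+1}-\beta_k=e^2(w_k-\beta_k)$. So, as long as the correct lines are executed, $w$ stays in $(0,1)$ and the tape tests give the correct symbols.

Let $\eta=\dot y-g(y)$, which is $0$ in case (b). We have $|\eta|\leq\delta$ and $\int|\eta|\leq\delta$. The following estimates hold up to the first exit from $B^\circ$, and show that there is no such exit. First, $|\dot R|\leq2|\eta|$ and $|\dot\theta-1|\leq3|\eta|$. Hence $R$ stays near $1$, $\theta$ increases, and over a half turn $\int|\sin\theta|\,ds$ differs from $2$ by at most $3\int|\eta|$. In case (c), $w$ stays within $\delta$ of $\frac12$.

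We claim that at the start $s_k$ of the $k$-th turn
\[
|a-c_k|\leq2(M+1)\int_0^{s_k}|\eta|\leq\tfrac1{50},\qquad |a-b|\leq\tfrac18 .
\]
Assume this for $k$. In the first half of the turn $b$ moves by at most $\delta$, so $|b-c_k|<\frac14$. Therefore $(b,w)\in G^\circ$, and $\dot a$ equals $\frac12\sin\theta\,(c_{k+1}-c_k)$ up to an error $|\eta|$. In particular $|a-b|<M+\frac12$ on this half. In the second half $|\dot a|\leq|\eta|$, and $a-b$ decays at rate $16(M+1)|\sin\theta|$ up to an error $2|\eta|$. Thus $|a-b|$ stays below $M+1$ and ends below $(M+1)e^{-16(M+1)}+2\delta<\frac18$. Over the whole turn the change in $a$ differs from $c_{k+1}-c_k$ by at most $(\frac32M+1)\int_{s_k}^{s_{k+1}}|\eta|$. This proves the claim for $k+1$, and shows that the curve stays in $L^\circ$.
\end{proof}

\subsection{Compressing Time}

Consider a clock $\tau'=1$ and double integrators $Y'=V$, $V'=u$ with $Y,V\in\bbr^m$. For $\tau\neq0$ we use the abbreviations
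\begin{equation}\label{eq:scale}
s=-\log|\tau|,\qquad y=\frac{Y}{\tau^3},\qquad \dot y=\frac{3Y}{\tau^3}-\frac{V}{\tau^2}.
\end{equation}
Along any trajectory, on either side of $\tau=0$, the function $\dot y$ is indeed the derivative of $y$ with respect to $s$. Conditions such as $y\in L$ and $\dot y=g(y)$ are therefore semi-algebraic conditions on the \emph{state} $(\tau,Y,V)$.

Compute an integer $C_0$ bounding both $|g|$ and its Lipschitz constant. Put $C=(C_0+1)^2$ and $\rho=6|\tau|(|y|+C)$.

\begin{lemma}\label{lem:compress}
Let $\dot y=g(y)+\eta(s)$ on $[s_0,\infty)$, where $|\eta|\leq1$ and $\eta$ is $1$-Lipschitz. For either sign of $\tau$, the curve $(Y,V)$ defined by~\eqref{eq:scale} is a trajectory of the double integrators with $|u|\leq\rho$, and it extends to $\tau=0$ by $Y=V=0$. Moreover $\rho$ is non-increasing in $s$ and tends to $0$.
\end{lemma}
\begin{proof}
We have $|\dot y|\leq C$ and, almost everywhere, $|\ddot y|\leq C$. Hence $\rho=6e^{-s}(|y|+C)$ is non-increasing and tends to $0$. The remaining assertions follow from
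\[
Y=\tau^3y,\qquad V=\tau^2(3y-\dot y),\qquad u=\tau(6y-5\dot y+\ddot y).\qedhere
\]
\end{proof}

\section{Complexity Analysis of Robust Invariance}\label{sec:pi2}

Our upper bounds rest on a standard compactness argument.

\begin{lemma}\label{lem:compact}
Let $K,K_0,K_1$ be compact semi-algebraic sets and let $J\subseteq[0,\infty)$ be a compact rational interval. The existence of a trajectory within $K$ from $K_0$ to $K_1$, with duration in $J$, is equivalent to the conjunction of a computable sequence of sentences of real arithmetic. If $K_0$ is replaced by a variable point $x$, the same holds with formulas in $x$.
\end{lemma}
\begin{proof}
Let $c$ be the product of $(\max J)^2$, a Lipschitz constant for $f$ on $K$, and a bound for $|f+u|$ on $K\times U$. The $k$-th sentence asserts that there are $T\in J$, points $x_0,\dots,x_k\in K$ with $x_0\in K_0$ and $x_k\in K_1$, and $u_0,\dots,u_{k-1}\in U$, such that
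\[
\bigl|x_{j+1}-x_j-\tfrac Tk\bigl(f(x_j)+u_j\bigr)\bigr|\leq c/k^2\qquad(0\leq j<k).
\]
A trajectory provides such data by sampling, with $u_j$ the mean input on the $j$-th interval. Conversely, the polygonal curves through the points $x_j$, parametrized by $[0,1]$, are uniformly Lipschitz. Along a subsequence they converge uniformly and the durations converge. As $U$ is closed and convex, the limit is a reparametrized trajectory of the required kind.
\end{proof}

Every semi-algebraic set is the union of a computable increasing sequence of compact semi-algebraic sets: write it as a positive combination of atoms $p=0$ and $p>0$, replace $p>0$ by $p\geq1/i$, and intersect with $\{|x|\leq i\}$.

\begin{theorem}\label{thm:pi2}
Robust invariance of semi-algebraic sets is in $\Pi^0_2$. There are integers $m_0<n_0$ such that it is $\Pi^0_2$-hard, with only $f$ varying and $S$ a fixed locally closed set described by two linear forms, in each of the following cases:
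\begin{enumerate}
\item[(i)] $U$ is any fixed full-dimensional polytope in $\bbr^n$, where $n\geq n_0$;
\item[(ii)] $U=[-\varepsilon,\varepsilon]^{m_0}\times\{0\}\subseteq\bbr^{n_0}$ with $\varepsilon>0$. Here one reduction works for all $\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $S=\bigcup K_i$ and $S^c=\bigcup K_i'$ as above. Invariance fails if and only if, for some $i$, a trajectory of duration at most $i$ leads from $K_i$ to $K'_i$ within $\{|x|\leq i\}$. By Lemma~\ref{lem:compact} this is a $\Sigma^0_2$ condition.

For hardness, take $g$ and $L$ for the program $\cP_\nu$. Their defining formulas make sense for real $\nu\geq0$, and
\[
W=\{(\nu,\tau,Y,V)\mid\nu\geq0\ \land\ (\tau<0\ \to\ y\in L\land\dot y=g(y))\}
\]
is a single closed semi-algebraic set. By the finiteness theorem \citep[Thm.~2.7.2]{BCR}, we can write $W=\bigcup_i\bigcap_j\{p_{ij}\geq0\}$ with finitely many polynomials $p_{ij}$. For each $\nu\in\bbn$ consider the system
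\[
z'=P:=\prod_i\sum_j\bigl(p_{ij}^3-\kappa^2\zeta_{ij}^2\bigr)^2,\quad \tau'=1,\quad\kappa'=0,\quad Y'=V,\quad V'=u,\quad\zeta_{ij}'=u_{ij}.
\]
Let $n_0$ be its dimension and $m_0$ the number of its inputs. Let the inputs range over any compact convex neighbourhood $F$ of $0$ in $\bbr^{m_0}$.

Suppose that $P$ vanishes along a trajectory for $\tau\in[-T,0]$, where $T>0$. Since $P=0$ implies membership in $W$, the curve $y$ is an orbit which remains in $L$ for all large $s$. By Lemma~\ref{lem:sim}(a) and (P), $\nu\notin\Tot$.

Conversely, let $\nu\notin\Tot$. Lemma~\ref{lem:sim}(c) gives an orbit in $L$. Lemma~\ref{lem:compress} turns it into a trajectory in $W$ for $\tau\in[-T,0]$, with $|u|$ as small as we wish if $T$ is small. The functions $|p_{ij}|^{3/2}$ are Lipschitz along this trajectory. Put $\zeta_{ij}=|p_{ij}|^{3/2}/\kappa$, with $\kappa$ so large that all inputs lie in $F$. Then $P$ vanishes throughout.

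By Lemma~\ref{lem:face}, $S_0$ is robustly invariant if and only if $\nu\in\Tot$. This proves (ii). For (i), normalize $U$ with respect to a face $F$ of dimension $m_0$, set the extra components of $f$ to $0$, and apply Lemma~\ref{lem:face} again.
\end{proof}

\subsection{Robustness Margins}

Assume that $0\in U$. The \emph{margin} of $S$ is the supremum of those $\varepsilon>0$ for which $S$ is robustly invariant with input set $\varepsilon U$, and is $0$ if there are none. By Theorem~\ref{thm:pi2}(ii), no algorithm can tell margin $0$ from margin $\infty$ in general. Things are different when the disturbance acts in all directions.

\begin{proposition}\label{prop:margin}
Suppose that $0\in U^\circ$. If $(\overline S)^\circ\subseteq S$, then $S$ and $\overline S$ have the same margin. Otherwise $S$ has margin $0$. In particular, the margin of a semi-algebraic set is algebraic or infinite, and can be computed.
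\end{proposition}
\begin{proof}
Let $S$ be robustly invariant for $\varepsilon U$. Then so is $\overline S$, by continuous dependence on the initial state. Let $x\in(\overline S)^\circ$. For small $t>0$, all points of a small ball around $x-tf(x)$ lie in $\overline S$ and are joined to $x$ by straight trajectories of duration $t$. This ball meets $S$, so $x\in S$.

Conversely, let $(\overline S)^\circ\subseteq S$, let $\overline S$ be robustly invariant for $\varepsilon U$, and let $0<\varepsilon'<\varepsilon$. Take a trajectory $x:[0,T]\to\bbr^n$ for $\varepsilon'U$ with $x(0)\in S$ and $T>0$. For all small vectors $v$, the curve $x(t)+tv$ is a trajectory for $\varepsilon U$. Hence $x(T)\in(\overline S)^\circ\subseteq S$.

Finally, the margin of $\overline S$ is definable in real arithmetic by the tangency condition.
\end{proof}

Thus, when $0\in U^\circ$, what is undecidable is whether the margin is attained.

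\section{Positive Invariance Under Control}\label{sec:control}

Throughout this section $f$ is affine. All lower bounds for bounded inputs use the single system
\begin{equation}\label{eq:fixed}
\tau'=1,\qquad\lambda'=0,\qquad Z'=z,\quad z'=u_0,\qquad Y'=V,\quad V'=u,\qquad|u_0|,|u|\leq1,
\end{equation}
where $Y,V\in\bbr^m$ and the other state variables are scalars. We keep the abbreviations $y$, $\dot y$ and $\rho$.

\subsection{Inward Sets}

The \emph{inward set} $\In(S)$ consists of the points from which some trajectory lies in $S$ throughout a time interval $(0,\varepsilon)$. Without inputs, the inward set of a semi-algebraic set is semi-algebraic, and the decision procedures of \citet{LZZ} and \citet{GS} rest on this fact.

With inputs, $\In(S)$ is at least $\Sigma^1_1$. Indeed, a continuous curve is a trajectory exactly when $x(t_2)-x(t_1)-\int_{t_1}^{t_2}f(x)\,dt\in(t_2-t_1)U$ for all rational $t_1<t_2$. Writing $S^c=\bigcup K'_i$ with $K_i'$ compact, the curve lies in $S$ on a compact time interval exactly when it keeps a positive distance from each $K_i'$ there. Both conditions are arithmetical in a code of the curve. The next theorem shows that this bound cannot be improved. Let $o_\lambda$ be the state whose coordinates all vanish, except for the given value of $\lambda$.

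\begin{theorem}\label{thm:inward}
Given $\nu$, one can compute a semi-algebraic set $W_\nu$ such that, in system~\eqref{eq:fixed},
\[
\{\lambda\mid o_\lambda\in\In(W_\nu)\}=A_\nu .
\]
In particular, there is a semi-algebraic set whose inward set is not Borel.
\end{theorem}
\begin{proof}
Take $g$ and $L$ for the program $\cQ_\nu$. Let $W_\nu$ consist of the states with $\tau>0$, $\dot y=g(y)$ and $y\in L^\circ$ which, if $\theta\in2\pi\bbz$, also satisfy
\begin{equation}\label{eq:tests}
\bigwedge_{i=1}^d\bigl(|a_i|<1\to a_i=0\bigr)\qquad\text{and}\qquad a_{\mathrm{out}}>\tfrac12\ \to\ a_{\mathsf l}\leq\lambda a_{\mathsf q}\leq a_{\mathsf r}.
\end{equation}
This set is semi-algebraic, since $\theta\in2\pi\bbz$ says that $\xi$ lies on a given ray.

Suppose that a trajectory from $o_\lambda$ lies in $W_\nu$ for $0<\tau<\varepsilon$. Then $y$ is an orbit in $L^\circ$ for $s>-\log\varepsilon$. By Lemma~\ref{lem:sim}(a) it encodes an infinite computation on a proper tape. The counters $\mathsf l,\mathsf r,\mathsf q$ and the line coordinate $\mathrm{out}$ each vanish at some step of every round. By the first condition in~\eqref{eq:tests}, their rounding errors, which are constant, are zero. The second condition and (Q) then give $\lambda\in I_\nu(\sigma)$ for all long prefixes $\sigma$ of a proper sequence. So $\lambda\in A_\nu$.

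Conversely, let $\lambda\in A_\nu$, and let $\beta$ be a proper sequence witnessing this in Lemma~\ref{lem:suslin}. Started with the empty word on the tape $\beta$, the program runs forever. The orbit given by Lemma~\ref{lem:sim}(b) satisfies~\eqref{eq:tests} at the start of every turn. Lemma~\ref{lem:compress}, with $\tau>0$ so small that $\rho\leq1$, turns it into the required trajectory from $o_\lambda$.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:control}
For affine $f$, controlled invariance of a semi-algebraic set $S$ is
\begin{enumerate}
\item[(i)] $\Pi^0_2$-complete for open $S$;
\item[(ii)] $\Pi^1_1$-complete for locally closed $S$;
\item[(iii)] $\Pi^1_2$-complete for arbitrary $S$.
\end{enumerate}
The upper bounds hold with $f$, $U$ and $S$ all given as data. The lower bounds hold for the fixed system~\eqref{eq:fixed}.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By concatenation, $S$ is controlled invariant if and only if from each of its points there starts a trajectory $[0,1]\to S$. By the discussion before Theorem~\ref{thm:inward}, this is a $\Pi^1_2$ statement.

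If $S$ is locally closed, then $\overline S\setminus S$ is closed. The compact sets
\[
K_i=\{x\in\overline S\mid|x|\leq i,\ \operatorname{dist}(x,\overline S\setminus S)\geq1/i\}
\]
lie in $S$, and every compact subset of $S$ lies in one of them. The statement thus says that for every $x\in S$ there is an $i$ and a trajectory $[0,1]\to K_i$ from $x$. By Lemma~\ref{lem:compact} this is $\Pi^1_1$.

If $S$ is open, a trajectory $[0,1]\to S$ stays in $S$ under small changes of the initial state and $L^1$-small changes of the input. The statement is then equivalent to the following: each $K_i$ is covered by finitely many compact rational boxes, each of which is kept in $S$ during $[0,1]$ by one piecewise constant input with algebraic data. That a given input keeps a given box in the open set $S$ is semi-decidable, by numerical approximation of the flow. So the statement is $\Pi^0_2$.

\medskip
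\emph{Hardness in (i).} Take $g$ and $L$ for $\cP_\nu$, and define the open sets
\begin{align*}
T&=\{\tau<0,\ \ \rho<1,\ \ |\dot y-g(y)|<\delta|\tau|\},\\
S&=\{z>0\}\ \cup\ \bigl(T\cap\{z>\tau\}\cap\{z\neq0\lor y\notin L\}\bigr).
\end{align*}
Note that $|\tau|<1$ on $T$. We show that $S$ is controlled invariant if and only if $\nu\in\Tot$.

Let $\nu\in\Tot$. From a point of $S$ with $z\geq0$, the input $u_0=1$ keeps the state in $S$. Consider a point of $S$ with $\tau=\tau_0$ and $z=z_0<0$. Put $s_0=-\log|\tau_0|$ and let $\eta_0$ be the value of $\dot y-g(y)$ at this point. Steer $(Y,V)$ so that
\[
\dot y=g(y)+\eta_0\,(1-(s-s_0))_+ .
\]
By Lemma~\ref{lem:compress} and the inequality $1-t\leq e^{-t}$, this is admissible and keeps the state in $T$ while $\tau<0$. For $s\geq s_0+1$ the curve $y$ is an orbit. By Lemma~\ref{lem:sim}(a) and (P), it lies outside $L$ for arbitrarily large $s$. Since $\tau_0-z_0<0$, we can choose $\tau_1\in(\tau_0-z_0,0)$ at which $y\notin L$. Move $z$ at constant speed so that it reaches $0$ at $\tau=\tau_1$. This speed is less than $1$, and $z>\tau$ holds throughout because it holds at both ends. We have reached a point of $S$ with $z=0$ without leaving $S$.

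Let $\nu\notin\Tot$, and take $y_0$ from Lemma~\ref{lem:sim}(c). Start with $y=y_0$, $\dot y=g(y_0)$ and $z=\tau/2$, where $\tau<0$ is so close to $0$ that $\rho<1$. Suppose that a trajectory from this point stays in $S$ forever. Since $z<0$ forces $\tau<0$, there is a first time at which $z=0$. Up to and including that time the state is in $T$, so $y\in L$ by Lemma~\ref{lem:sim}(c). But $S$ contains no point with $z=0$ and $y\in L$.

\medskip
\emph{Hardness in (ii).} Take $g$ and $L$ for $\cQ_\nu$, and now let
\[
T=\{\tau<0,\ \rho\leq1,\ \dot y=g(y)\}\ \cup\ \{\tau\geq0,\ Y=V=0\}.
\]
This set is closed, because $|Y|\leq\tau^2$ and $|V|\leq|\tau|$ on it. Along a trajectory in $T$, the curve $y$ is an orbit while $\tau<0$, and so is determined by the initial state. By Lemma~\ref{lem:compress}, every point of $T$ has an admissible input $u$ keeping it in $T$ forever. Define a continuous semi-algebraic function by
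\[
h=\tau^2\min\bigl(1,\operatorname{dist}(y,\bbr^m\setminus L^\circ)\bigr)\quad\text{for }\tau<0,\qquad h=0\quad\text{for }\tau\geq0 .
\]
Along trajectories in $T$ we have $h'\leq C|\tau|\leq1$ almost everywhere while $\tau<0$. Consider the locally closed set
\begin{equation}\label{eq:lc}
S=T\cap\{z=0\lor z\geq h\}\cap\{\tau<0\lor z>0\}.
\end{equation}
From a point of $S$ with $z\geq h$, the input $u_0=1$ keeps the state in $S$.

Suppose that $A_\nu=\emptyset$. By Lemma~\ref{lem:sim}(a) and (Q), no orbit stays in $L^\circ$. From a point of $S$ with $z=0$ we therefore keep $z=0$ until $h=0$, which happens while $\tau<0$, and then use $u_0=1$. So $S$ is controlled invariant.

Suppose that $A_\nu\neq\emptyset$. Lemma~\ref{lem:sim}(b) gives an orbit in $L^\circ$. Start on it with $z=0$ and with $\tau<0$ so close to $0$ that $\rho\leq1$. Along any trajectory in $S$ from this point, $h>0$ while $\tau<0$. By continuity $z$ remains $0$, and the trajectory is outside $S$ when $\tau=0$. So $S$ is not controlled invariant.

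\medskip
\emph{Hardness in (iii).} The set $W_\nu$ of Theorem~\ref{thm:inward} puts no condition on $Z$ and $z$. Let
\[
S=\{o_\lambda\mid0\leq\lambda\leq1\}\ \cup\ \Bigl(\{Z=z^2/2,\ 0\leq z<\tau\}\cap\bigl(\{z>0\}\cup W_\nu\bigr)\Bigr).
\]
From any point of $S$ with $\tau>0$, the input $u_0=1$ keeps the state in $S$. If $\lambda\in A_\nu$, such a point can be reached from $o_\lambda$ within $W_\nu$, keeping $Z=z=0$.

Conversely, consider a trajectory in $S$ from $o_\lambda$. Differentiating $Z=z^2/2$ gives $z(z'-1)=0$ almost everywhere. Thus $z$ grows at unit speed wherever it is positive, and $z=(\tau-\tau_0)_+$ for some $\tau_0\in[0,\infty]$. The condition $z<\tau$ forces $\tau_0>0$. The trajectory therefore lies in $W_\nu$ for $0<\tau<\tau_0$, and $\lambda\in A_\nu$. Hence $S$ is controlled invariant if and only if $A_\nu=[0,1]$.
\end{proof}

In geometric control theory the inputs are usually unconstrained: $U$ is a linear subspace, and all locally bounded measurable inputs are allowed. In that setting closedness of $S$ is no longer of any help.

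\begin{corollary}\label{cor:closed}
For affine systems with unconstrained inputs, controlled invariance of closed semi-algebraic sets is $\Pi^1_1$-complete. Hardness holds for one fixed system.
\end{corollary}
\begin{proof}
The set $S$ is controlled invariant if and only if for every $x\in S$ there are an $i$ and a trajectory $[0,1]\to S$ from $x$ whose states and inputs are bounded by $i$. This is $\Pi^1_1$ by Lemma~\ref{lem:compact}.

For hardness, drop the input bounds in~\eqref{eq:fixed} and add a variable $\gamma$ whose derivative is a new input. Replace the last condition in~\eqref{eq:lc} by $\gamma\max(-\tau,z)\geq1$. The resulting set is closed and, since $z\geq0$ on it, projects onto the set~\eqref{eq:lc}. Every trajectory in the latter lifts to the former, with $\gamma=\max(\gamma(0),1/\max(-\tau,z))$. This settles the case $A_\nu=\emptyset$. The argument for $A_\nu\neq\emptyset$ did not use the bounds on the inputs, and applies unchanged.
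\end{proof}

\section{Related Work}

Tangency conditions for differential inclusions go back to \citet{Haddad} and others, and are developed by \citet{Aubin}. For a locally closed set they guarantee that a trajectory can remain in the set for \emph{some} time, but not that it can be prolonged. Parts (i) and (ii) of Theorem~\ref{thm:control} measure this gap. For polynomial ODEs, arbitrary semi-algebraic sets are handled by \citet{LZZ}, \citet{PlatzerTan} and \citet{GS}. Theorem~\ref{thm:ball} combines their result with the classical extremal equations of time-optimal navigation. \citet{PanjaPlatzer} develop deductive methods for controlled invariance, and \citet{VH} show that verifying it is coNP-complete for polytopes given by inequalities in discrete-time linear systems.

Stability of equilibria of polynomial ODEs was recently proved undecidable by \citet{Korda} and \citet{SLL}. Stability concerns arbitrarily long trajectories, whereas both notions of invariance studied here depend only on trajectories of duration at most one.

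Several ingredients of our reductions have a history. \citet{Singer} and \citet{DL} use Euler equations with parameters to encode Hilbert's tenth problem. There integrality comes from requiring analytic or power series solutions; in Theorem~\ref{thm:edge} the inputs are merely measurable, and it comes from the bound on the disturbance. That optimal inputs may oscillate infinitely often was discovered by \citet{Fuller}, and replacing a state constraint by an integrated penalty is a standard device in optimal control. The simulation of Section~\ref{sec:sim} follows \citet{Branicky}; error-tolerant versions are due to \citet{GCB}. \citet{KS} proved that halting of counter machines from all configurations is $\Pi^0_2$-complete. \citet{AM} and \citet{Bournez} use Zeno trajectories of discontinuous vector fields to climb the arithmetical and hyperarithmetical hierarchies for reachability problems. In the present work the dynamics are polynomial or affine, and the question asked is only whether a given set is invariant.

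\section*{Conclusion}

Without inputs, the Boolean structure of a semi-algebraic set affects only the cost of checking its invariance. With inputs, it determines whether a check is possible at all. One scalar disturbance and a set described by two linear forms already give an undecidable problem. Under control, passing from closed to open, locally closed and arbitrary sets leads from decidability to the second level of the analytical hierarchy, in one fixed affine system.

Exact verification under disturbances remains possible for closed or open sets, and for all semi-algebraic sets when the disturbance ranges over a full-dimensional ellipsoid. Robustness margins can be computed whenever $0$ is interior to the input set. We do not know the least dimension in which robust invariance is undecidable. Nor do we have a complete classification of input sets: that of the $\ell^4$-norm, for instance, is neither an ellipsoid nor has an exposed edge.

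\end{document}
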